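\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{The sharp loss of derivatives for sub-Riemannian structures of finite rank on groups of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider right-invariant sub-Riemannian structures on the group of diffeomorphisms of a closed connected oriented manifold of dimension $d\geq2$, generated by finitely many vector fields of Sobolev class $H^s$, where $s>d/2+1$ is an integer. We prove that the critical regularity for exact reachability is $\sigma_*=d(2s-\frac12)$. If $s\leq\sigma<\sigma_*$, then only a meagre set of $H^\sigma$ diffeomorphisms is reachable, whatever the vector fields and their number. Conversely, there is a finite family that reaches the whole identity component of the group of $H^\sigma$ diffeomorphisms for every $\sigma>\sigma_*$, and it can be taken tangent to any given bracket-generating distribution. For the transport of volume forms, the critical exponent is $\sigma_*-1$. The case $\sigma=\sigma_*$ is left open.
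\end{abstract}

\tableofcontents

\section{Introduction}
This paper determines how regular a class of diffeomorphisms must be for all of its elements to be flows of a single control system
\begin{equation}\label{system}
\dot x(t)=\sum_{i=1}^m u_i(t)X_i(x(t)),
\end{equation}
with finitely many vector fields of a given Sobolev class and with controls that depend on time only. The state space $M$ is a closed connected oriented manifold of dimension $d\geq 2$.

The question comes from the work of Arguill\`ere and Tr\'elat \cite{AT}. To a Hilbert space $\mathcal{H}_e$ of vector fields of class $H^s$, with $s>d/2+1$ an integer, they associate a right-invariant sub-Riemannian structure on the identity component $\D^s(M)$ of the group of $H^s$ diffeomorphisms. They study the set $\mathcal{R}(e)$ of diffeomorphisms that horizontal curves join to the identity. Extending a theorem of Agrachev and Caponigro \cite{AC}, they prove that $\mathcal{R}(e)=\D^s(M)$ when $\mathcal{H}_e$ is the $H^s(M)$-module spanned by a bracket-generating family. They deduce an $H^s$ version of the nonholonomic Moser theorem of Khesin and Lee \cite{KL}. No derivative is lost in these statements, but the controls are arbitrary functions of the point. We ask how much of them survives when $\mathcal{H}_e$ is finite-dimensional, as in \eqref{system}.

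\medskip

Some loss is unavoidable, by the compactness argument of Ball, Marsden and Slemrod \cite{BMS}. Accordingly, the literature on \eqref{system} as a system on diffeomorphisms has concentrated on approximate controllability and on the exact control of finitely many points (see \cite{ABS,AS}, and \cite{AK,BP} for recent results). The exact results of \cite{AC,AT}, like the recent one of \cite{AG} on gradient vector fields, use infinite-dimensional spaces of vector fields. However, compactness says nothing about targets that are more regular than the $X_i$'s, and the bilinear Schr\"odinger equation shows that exact controllability may reappear in a more regular space (see \cite{BL}).

We prove that the critical regularity of the targets is
\begin{equation}\label{critical}
\sigma_*=d\left(2s-\frac12\right).
\end{equation}
If $s\leq\sigma<\sigma_*$, then $\mathcal{R}(e)\cap\D^\sigma(M)$ is meagre in $\D^\sigma(M)$ for every finite-dimensional space $\mathcal{H}_e$ of $H^s$ vector fields (Theorem \ref{thm_lower}). On the other hand, there is such a space for which $\mathcal{R}(e)$ contains $\D^\sigma(M)$ for every $\sigma>\sigma_*$ (Theorem \ref{thm_upper}). In dimension three, for instance, finitely many vector fields of class $H^3$ can reach all of $\D^{17}(M)$, and they can never reach all of $\D^{16}(M)$.

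\medskip

A count of parameters in the manner of Vitushkin's theorem on superpositions (see \cite{KT}) suggests the exponent $ds$, which is about half of the true one. The following heuristic explains \eqref{critical} and guides both proofs. The frequencies below $\lambda$ of the vector fields detect only about $\lambda$ parameters of a curve of bounded length, whereas a target has about $N^d$ Fourier modes of frequency $N$. These modes must therefore be produced by frequencies $\lambda\geq N^d$, which have size $\lambda^{-s}$. Since $d\geq2$, such frequencies are much higher than $N$, and they act on frequency $N$ only through Lie brackets, which have size $\lambda^{1-2s}$. Finally, a bound on the length is an $\ell^1$ constraint, while the targets fill an $\ell^2$ ball, and this costs a factor $\lambda^{-1/2}$. Equating $\lambda^{1/2-2s}$ with $N^{-\sigma}$ for $\lambda=N^d$ gives \eqref{critical}.

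Several tools are borrowed. Metric entropy was used to disprove exact controllability by Shirikyan \cite{Sh}. The factor $\lambda^{-1/2}$ comes from Maurey's empirical method (see \cite{Pisier}), which we apply to a second-order iterated integral. In the construction, infinitely many scales are stored in one vector field and are recovered by commutators of maps with suitably placed supports, a device used by Calegari and Freedman \cite{CF} to study distortion. The passage from one direction to all directions follows \cite{AC}.

\medskip

Section \ref{sec_setting} fixes the setting. The lower bound is stated and proved in Section \ref{sec_lower}. Section \ref{sec_upper} states the matching reachability theorem and gives the consequences for volume forms. The construction is carried out in Appendix \ref{appendix}.

\section{Sub-Riemannian structures of finite rank}\label{sec_setting}
Throughout, $M$ is a smooth compact connected oriented Riemannian manifold without boundary, of dimension $d\geq2$, and $s>d/2+1$ is an integer. In particular, $s\geq d/2+3/2$ and $s\geq3$. The number $\sigma_*$ is given by \eqref{critical}.

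\subsection{Diffeomorphisms and volume forms}
Let $\sigma>d/2+1$ be a real number. We write $\Gamma^\sigma(TM)$ for the space of $H^\sigma$ vector fields, and $\D^\sigma(M)$ for the connected component of $e=\mathrm{id}_M$ in the group of $H^\sigma$ diffeomorphisms. It is a topological group, and it contains the flows of the elements of $L^1(0,1;\Gamma^\sigma(TM))$ (see \cite{BV,EM,IKT}).

We write $\Vol^{\sigma-1}(M)$ for the set of volume forms of total mass $1$ with a positive density of class $H^{\sigma-1}$. It is open in an affine Hilbert space, hence it is a Baire space. By Moser's theorem, $\D^\sigma(M)$ acts transitively on $\Vol^{\sigma-1}(M)$ (see \cite{EM,Moser65}; the vector field in Moser's proof is of class $H^\sigma$).

\subsection{Distance and reachable set}
\begin{definition}
A \emph{structure of finite rank} on $\D^s(M)$ is the right-invariant sub-Riemannian structure induced, in the sense of \cite{AT}, by a finite-dimensional Euclidean space $\mathcal{H}_e\subset\Gamma^s(TM)$.
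\end{definition}

Let $(X_1,\dots,X_m)$ be an orthonormal basis of $\mathcal{H}_e$. The horizontal curves starting at $e$ are the flows of \eqref{system} with $u\in L^2(0,1;\R^m)$, and their length is $\int_0^1|u(t)|\,\d t$. We denote by $d_{SR}$ the corresponding right-invariant distance, and we set
$$
\ell(\varphi)=d_{SR}(e,\varphi),\qquad \mathcal{R}(e)=\{\varphi\in\D^s(M)\mid \ell(\varphi)<+\infty\}.
$$
Products of diffeomorphisms stand for compositions. We have $\ell(\varphi^{-1})=\ell(\varphi)$ and $\ell(\varphi\psi)\leq\ell(\varphi)+\ell(\psi)$, so that $\mathcal{R}(e)$ is a group. It does not depend on the inner product. If $\ell(\varphi)<L$, then after reparametrization $\varphi$ is the time-one flow of a control with $|u(t)|\leq L$ for every $t$.

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item If $\ell(\varphi_n)\leq L$ for every $n$ and $\varphi_n\to\varphi$ uniformly, then $\varphi\in\mathcal{R}(e)$ and $\ell(\varphi)\leq L$.
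\item Let $g_1,\dots,g_n$ be points met in this order by a horizontal curve of length $L$ starting at $e$. Then, for all $E_1,\dots,E_n\in\mathcal{R}(e)$,
$$
\ell\big((g_n^{-1}E_ng_n)\cdots(g_1^{-1}E_1g_1)\big)\leq 2L+\sum_{i=1}^n\ell(E_i).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For the first point, choose controls bounded by $L+1/n$. Along a subsequence, they converge weakly and, by the Ascoli theorem, their flows converge uniformly. We then pass to the limit in the integral form of \eqref{system}. For the second point, we have $\ell(g_n^{-1})\leq L$ and $\ell(g_1)+\sum_{i<n}\ell(g_{i+1}g_i^{-1})\leq L$.
\end{proof}

\section{A lower bound on the loss of derivatives}\label{sec_lower}

\begin{theorem}\label{thm_lower}
Let $\mathcal{H}_e$ be any finite-dimensional subspace of $\Gamma^s(TM)$, and let $s\leq\sigma<\sigma_*$.
\begin{enumerate}
\item Let $\mu_0$ be a smooth volume form of mass $1$. The elements of $\Vol^{\sigma-1}(M)$ of the form $\varphi_*\mu_0$, with $\varphi\in\mathcal{R}(e)$, form a meagre subset of $\Vol^{\sigma-1}(M)$.
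\item The set $\mathcal{R}(e)\cap\D^\sigma(M)$ is meagre in $\D^\sigma(M)$.
\end{enumerate}
\end{theorem}

The theorem follows from an estimate of the entropy of sub-Riemannian balls, as seen by test functions of frequency at most $\lambda$. We fix $\mathcal{H}_e$ and $\mu_0$ for the whole section.

\begin{proposition}\label{prop_entropy}
Let $L>0$, let $\eps\in(0,1)$, and let $(c_j)_{j\geq1}$ be positive numbers. There exists $C>0$ with the following property. For every large $\lambda$, the ball $\{\ell<L\}$ can be divided into at most $\exp(\lambda^{1+3\eps})$ classes, in such a way that
$$
\left|\int_M (f\circ\varphi-f\circ\tilde\varphi)\,\d\mu_0\right|\leq C\lambda^{1/2-2s}
$$
whenever $\varphi$ and $\tilde\varphi$ are in the same class and $f\in\mathcal{C}^\infty(M)$ satisfies
\begin{equation}\label{test}
\|f\|_{\mathcal{C}^j}\leq c_j\lambda^{j-1}\quad\text{for every } j\geq1.
\end{equation}
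\end{proposition}

\subsection{Coding and sampling of controls}
We embed $M$ in a Euclidean space in order to define $\mathcal{C}^j$ norms of maps. For a family $Y=(Y_1,\dots,Y_m)$ of vector fields, we denote by $\varphi^{Y,u}_t$ the flow of $\sum_iu_i(t)Y_i$. All controls are bounded by $L$.

Let $K$ and $1/h$ be positive integers. For an interval $I$ and a word $a=(a_1,\dots,a_j)$ in $\{1,\dots,m\}$, we set
$$
u^a(I)=\int_{t_1<\dots<t_j,\ t_i\in I}u_{a_1}(t_1)\cdots u_{a_j}(t_j)\,\d t_1\cdots\d t_j.
$$
Given $t\in(0,1]$, we cut $[0,t]$ at the multiples of $h$. The \emph{code} of $(u,t)$ is the list of the integer parts of the numbers $h^{-K-1}u^a(I)$, for all the successive pieces $I$ and all words $a$ of length at most $K$.

\begin{lemma}\label{lem_code}
Let $\Lambda\geq1$, and assume that $\|Y_i\|_{\mathcal{C}^j}\leq C_j\Lambda^{j-1}$ for every $i$ and every $j\geq1$. If $(u,t)$ and $(\tilde u,\tilde t)$ have the same code, then
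$$
\|\varphi^{Y,u}_t-\varphi^{Y,\tilde u}_{\tilde t}\|_{\mathcal{C}^0}\leq C(h\Lambda)^K,
$$
where $C$ depends only on $M$, $m$, $L$, $K$ and the $C_j$'s.
\end{lemma}

\begin{proof}
Let $\iota$ be the embedding. We have $\|Y_{a_1}\cdots Y_{a_j}\iota\|_{\mathcal{C}^0}\leq C\Lambda^{j-1}$ for $j\leq K+1$. By the Volterra expansion (see \cite[Chapter 2]{ASa}), the flow over a piece $I$ is
$$
\iota+\sum_{j=1}^K\sum_{a_1,\dots,a_j}u^a(I)\,Y_{a_1}\cdots Y_{a_j}\iota+O(h^{K+1}\Lambda^K).
$$
Hence the flows of $u$ and $\tilde u$ over corresponding pieces differ by $O(h^{K+1}\Lambda^K)$. There are at most $1/h$ pieces, and the flows over subintervals of $[0,1]$ are uniformly Lipschitz. The lemma follows by exchanging the pieces one at a time.
\end{proof}

The next lemma is a bilinear form of Maurey's argument.

\begin{lemma}\label{lem_sample}
Let $t\in[0,1]\mapsto J_t$ be a measurable family of $L^2$ sections of a Euclidean vector bundle over $M$, with $\|J_t\|_{L^2}\leq b$. For every integer $n\geq1$, there are times $t_l\in(\frac{l-1}{n},\frac ln]$, $l=1,\dots,n$, such that
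$$
\Big\|\iint_{t'<t}J_{t'}\otimes J_t\,\d t'\,\d t-\frac1{n^2}\sum_{l'<l}J_{t_{l'}}\otimes J_{t_l}\Big\|_{L^1}\leq\frac{5b^2}{\sqrt n}.
$$
\end{lemma}

\begin{proof}
Choose the $t_l$'s independently and uniformly in their intervals. Let $A_l$ be the integral of $J_t$ over the $l$-th interval, and let $B_l=J_{t_l}/n$ and $\delta_l=B_l-A_l$. The $\delta_l$'s are independent and centered, with $\|\delta_l\|_{L^2}\leq2b/n$. By orthogonality, the expected $L^2$ norm of any partial sum of the $\delta_l$'s is at most $2b/\sqrt n$.

The double integral differs from $\sum_{l'<l}A_{l'}\otimes A_l$ by at most $b^2/n$ in $L^1$. Moreover,
$$
\sum_{l'<l}(B_{l'}\otimes B_l-A_{l'}\otimes A_l)=\sum_l\Big(\sum_{l'<l}\delta_{l'}\Big)\otimes B_l+\sum_{l'}A_{l'}\otimes\Big(\sum_{l>l'}\delta_l\Big).
$$
By the Cauchy-Schwarz inequality, the expected $L^1$ norm of the right-hand side is at most $4b^2/\sqrt n$. Some choice of the times does at least as well.
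\end{proof}

\subsection{Proof of Proposition \ref{prop_entropy}}
The constants below do not depend on $\lambda$, on the control $u$, or on the function $f$ satisfying \eqref{test}. We set $\mathcal{I}(Y,u)=\int_Mf\circ\varphi_1^{Y,u}\,\d\mu_0$, and we write $X=(X_1,\dots,X_m)$ for the basis of $\mathcal{H}_e$.

\paragraph{Splitting of the vector fields.}
Let $S_\lambda$ be the spectral projector of the operator $(1+\nabla^*\nabla)^{1/2}$, acting on vector fields, onto $[0,\lambda]$. We set $Y_i=S_\lambda X_i$ and $W_i=X_i-Y_i$. Then
\begin{equation}\label{split}
\begin{gathered}
\|Y_i\|_{\mathcal{C}^j}\leq C_j\lambda^{j-1}\quad(j\geq1),\qquad
\|W_i\|_{H^j}\leq C_j\lambda^{j-s}\quad(j\in\Z,\ j\leq s),\\
\|W_i\|_{\mathcal{C}^0}\leq C\lambda^{d/2-s}\leq C\lambda^{-3/2}.
\end{gathered}
\end{equation}
The first estimate uses $H^{s+j-1}\subset\mathcal{C}^j$. The last one follows from the second by the Gagliardo-Nirenberg inequality.

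Let $g_t=\varphi_t^{Y,u}$ and $F=f\circ g_1$. By the Gronwall lemma and the chain rule, the $\mathcal{C}^j$ norms of $g_t$, $g_t^{-1}$ and $F$ are $O(\lambda^{j-1})$ for every $j\geq1$. We have $\varphi^{X,u}_t=g_t\circ\psi_t$, where $\psi_t$ is the flow of
$$
w_t=\sum_{i=1}^mu_i(t)\,g_t^*W_i .
$$
The maps $\psi_t=g_t^{-1}\circ\varphi_t^{X,u}$ are uniformly bi-Lipschitz. From \eqref{split}, we get $\|w_t\|_{\mathcal{C}^0}\leq C\lambda^{-3/2}$, and $\|w_t\|_{H^j}+\|w_tF\|_{H^j}\leq C\lambda^{j-s}$ for $j=0,1,2$. Hence
\begin{equation}\label{quadbound}
\|w_{t'}w_tF\|_{W^{j,1}}\leq C\lambda^{1+j-2s},\qquad j=0,1.
\end{equation}

\paragraph{Expansion to the second order.}
Since $w_tF$ is of class $\mathcal{C}^1$, we can write
\begin{equation}\label{volterra}
F\circ\psi_1=F+\int_0^1w_tF\,\d t+\iint_{t'<t}(w_{t'}w_tF)\circ\psi_{t'}\,\d t'\,\d t .
\end{equation}
For $G\in W^{1,1}(M)$ we have $\|G\circ\psi_t-G\|_{L^1}\leq C\lambda^{-3/2}\|G\|_{W^{1,1}}$, as one sees by differentiating in $t$ for smooth $G$ and arguing by density. Together with \eqref{quadbound}, this gives
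\begin{equation}\label{expansion}
\mathcal{I}(X,u)=\mathcal{I}(Y,u)+\mathcal{L}(W)+\mathcal{Q}+O(\lambda^{1/2-2s}),
\end{equation}
where
$$
\mathcal{L}(W)=\int_0^1\!\int_Mw_tF\,\d\mu_0\,\d t,\qquad
\mathcal{Q}=\iint_{t'<t}\int_Mw_{t'}w_tF\,\d\mu_0\,\d t'\,\d t .
$$

\paragraph{The linear term.}
Let $\Lambda=\lambda^{1+\eps}$, and write $W=W'+W''$ with $W''=X-S_\Lambda X$. After the change of variables $g_t$, the inner integral in $\mathcal{L}(W'')$ is the pairing of $\sum_iu_i(t)W_i''$ with $\d(F\circ g_t^{-1})\otimes (g_t)_*\mu_0$. The $\mathcal{C}^j$ norm of the latter is $O(\lambda^j)$, whereas $\|W_i''\|_{H^{-j}}=O(\Lambda^{-j})$. Hence $\mathcal{L}(W'')=O(\lambda^{-\eps j})$ for every $j$.

The fields $W_i'$ satisfy the same estimates \eqref{split} as the $W_i$'s. Let $Y'=Y+\lambda^{-1/2}W'$. Applying \eqref{volterra} and \eqref{quadbound} with $\lambda^{-1/2}W'$ in place of $W$, we obtain
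$$
\mathcal{I}(Y',u)=\mathcal{I}(Y,u)+\lambda^{-1/2}\mathcal{L}(W')+O(\lambda^{-2s}).
$$
Therefore
\begin{equation}\label{linear}
\mathcal{L}(W)=\lambda^{1/2}\big(\mathcal{I}(Y',u)-\mathcal{I}(Y,u)\big)+O(\lambda^{1/2-2s}).
\end{equation}
Both $Y$ and $Y'$ satisfy the assumption of Lemma \ref{lem_code} with this value of $\Lambda$.

\paragraph{The quadratic term.}
Let $J_t=(w_t,\lambda^{-1}\nabla w_t)$, so that $\|J_t\|_{L^2}\leq C\lambda^{-s}$. At each point of $M$,
$$
w_{t'}w_tF=\nabla^2F(w_{t'},w_t)+\d F(\nabla_{w_{t'}}w_t)
$$
is the value at $J_{t'}\otimes J_t$ of a linear form that has norm $O(\lambda)$ and does not depend on $(t',t)$. Lemma \ref{lem_sample}, with $n=\lceil\lambda\rceil$, gives times $t_1,\dots,t_n$ such that
\begin{equation}\label{quadratic}
\mathcal{Q}=\frac1{n^2}\sum_{l'<l}\int_Mw_{t_{l'}}w_{t_l}F\,\d\mu_0+O(\lambda^{1/2-2s}).
\end{equation}
These times depend on $u$, but not on $f$.

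\paragraph{The classes.}
Let $1/h=\lceil\lambda^{1+2\eps}\rceil$, and let $K$ be a large integer, independent of $\lambda$. For each $\varphi$ in the ball, we choose a control $u$ that reaches it, and times $t_l$ as above. The class of $\varphi$ is defined by the following data:
\begin{itemize}
\item the codes of $(u,1),(u,t_1),\dots,(u,t_n)$;
\item the integer parts of the numbers $\lambda^Ku_i(t_l)$.
\end{itemize}
Once the code of $(u,1)$ is known, that of $(u,t_l)$ is determined by its number of pieces and by the entries for its last piece. A class is thus described by $O(\lambda^{1+2\eps})$ integers, each bounded by a fixed power of $\lambda$. For large $\lambda$, there are at most $\exp(\lambda^{1+3\eps})$ classes.

Let $\tilde\varphi$ be in the class of $\varphi$, and mark the corresponding objects with a tilde. By Lemma \ref{lem_code}, replacing $u$ with $\tilde u$ changes $\mathcal{I}(Y,u)$ and $\mathcal{I}(Y',u)$ by $O(\lambda^{-\eps K})$. By the same lemma, the differences $g_1-\tilde g_1$ and $g_{t_l}-\tilde g_{\tilde t_l}$ are $O(\lambda^{-\eps K})$ in $\mathcal{C}^0$. They are $O(\lambda^3)$ in $\mathcal{C}^4$, hence $O(\lambda^{(3-\eps K)/2})$ in $\mathcal{C}^2$. The $W_i$'s are bounded in $H^s\subset\mathcal{C}^{1,1/4}$. It follows that
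$$
\|F-\tilde F\|_{\mathcal{C}^2}+\max_l\|w_{t_l}-\tilde w_{\tilde t_l}\|_{\mathcal{C}^1}\leq C\lambda^{k_0-\eps K/8},
$$
with an exponent $k_0$ independent of $K$. If $K$ is large enough, the explicit terms in \eqref{linear} and \eqref{quadratic} therefore change by $O(\lambda^{1/2-2s})$, and so does $\mathcal{I}(Y,u)$. We conclude with \eqref{expansion}. \qed

\subsection{Proof of Theorem \ref{thm_lower}}
Since $d\geq2$ and $\sigma<\sigma_*$, we can choose $\theta\in(1,d)$ and then $\eps\in(0,1)$ such that
$$
\theta(2s-1/2)>\sigma,\qquad \theta(1+3\eps)<d.
$$
Assume, by contradiction, that for some $L$ the set $\{\varphi_*\mu_0\mid\ell(\varphi)<L\}\cap\Vol^{\sigma-1}(M)$ is dense in an open ball of $\Vol^{\sigma-1}(M)$, with center $\mu_1$.

We work in a chart whose image contains $[0,1]^d$. Let $\phi\in\mathcal{C}^\infty_c((0,1)^d)$ satisfy $\int\phi=0$ and $\int\phi^2=1$. For a large integer $N$ and $i\in\{0,\dots,N-1\}^d$, let $\phi_i(x)=\phi(Nx-i)$. For each family of signs $\omega=(\omega_i)$, we set
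$$
\mu_\omega=\mu_1+cN^{1-\sigma}\sum_i\omega_i\phi_i\,\d x .
$$
The $H^j$ norm of $\sum_i\omega_i\phi_i$ is $O(N^j)$ for integers $j\geq0$, and thus for all real $j\geq0$ by interpolation. Hence, for a small $c>0$ independent of $N$, all the $\mu_\omega$'s lie in the ball. We choose $\varphi_\omega$ with $\ell(\varphi_\omega)<L$ and $\|(\varphi_\omega)_*\mu_0-\mu_\omega\|_{L^1}\leq N^{-\sigma-1}$.

By the Varshamov-Gilbert bound, there are at least $\exp(N^d/8)$ families of signs, any two of which differ in at least $N^d/4$ places. For two of them, $\omega$ and $\omega'$, the function $f=N^{-1}\sum_i(\omega_i-\omega'_i)\phi_i$ satisfies $\int f\,\d(\mu_\omega-\mu_{\omega'})\geq cN^{-\sigma}$. Hence, for large $N$,
\begin{equation}\label{separated}
\int_M(f\circ\varphi_\omega-f\circ\varphi_{\omega'})\,\d\mu_0\geq\frac c2N^{-\sigma}.
\end{equation}
Let $\lambda=N^\theta\geq N$. These functions $f$ satisfy \eqref{test} with constants independent of $N$. Since $\lambda^{1+3\eps}=o(N^d)$, two of the selected $\varphi_\omega$'s are in the same class of Proposition \ref{prop_entropy}. Since $\lambda^{1/2-2s}=o(N^{-\sigma})$, this contradicts \eqref{separated}. Taking the union over integers $L$ proves the first point.

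For the second point, the sets $\{\ell\leq L\}\cap\D^\sigma(M)$ are closed in $\D^\sigma(M)$ by Lemma \ref{lem_basic}. If their union is not meagre, then one of them has an interior point. The subgroup $\mathcal{R}(e)\cap\D^\sigma(M)$ is then open, so it is the whole connected group $\D^\sigma(M)$. By Moser's theorem, every element of the Baire space $\Vol^{\sigma-1}(M)$ is then reached from $\mu_0$. This contradicts the first point. \qed

\begin{remark}
Theorem \ref{thm_lower} also covers systems with an $H^s$ drift, integrable controls and arbitrary final times. Indeed, their flows belong to $\mathcal{R}(e)$ once the drift is added to $\mathcal{H}_e$.
\end{remark}

\section{Reachability above the critical exponent}\label{sec_upper}

\subsection{Exact reachability}
Let $X_1,\dots,X_r$ now be smooth vector fields whose flows generate a group that acts transitively on $M$. By the Chow-Rashevski theorem, any bracket-generating family has this property. The lower bound is sharp even among the subspaces of the module considered in \cite[Section 5]{AT}.

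\begin{theorem}\label{thm_upper}
There is a space
$$
\mathcal{H}_e\subset\Big\{\sum_{i=1}^ra_iX_i\ \Big\vert\ a_1,\dots,a_r\in\mathcal{C}^s(M)\Big\}\subset\Gamma^s(TM),
$$
of dimension at most $r+d(d+3)$, such that $\D^\sigma(M)\subset\mathcal{R}(e)$ for every $\sigma>\sigma_*$.
\end{theorem}

The proof is given in Appendix \ref{appendix}.

\begin{remark}
If $d$ is odd, then $\sigma_*$ is not an integer. For integers $\sigma\geq s$, the two theorems then give a necessary and sufficient condition: some structure of finite rank on $\D^s(M)$ reaches all of $\D^\sigma(M)$ if and only if $\sigma\geq 2ds-(d-1)/2$.
\end{remark}

\subsection{The Moser theorem with finitely many controls}
Let $Y_1,\dots,Y_m$ be elements of $\Gamma^s(TM)$, and consider the transport equation
\begin{equation}\label{transport}
\partial_t\mu(t)+\sum_{i=1}^mu_i(t)\,\mathrm{div}(\mu(t)Y_i)=0,\qquad u\in L^2(0,1;\R^m).
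\end{equation}
Its solution is $\mu(t)=(\varphi_t^{Y,u})_*\mu(0)$. We call \eqref{transport} \emph{exactly controllable in} $\Vol^{\sigma-1}(M)$ if any two elements of that space are the values at times $0$ and $1$ of a solution. The solution may be less regular at intermediate times.

\begin{corollary}
If $s\leq\sigma<\sigma_*$, no equation of the form \eqref{transport} is exactly controllable in $\Vol^{\sigma-1}(M)$. There is an equation of that form, with all the $Y_i$'s tangent to $\mathrm{Span}\{X_1,\dots,X_r\}$, which is exactly controllable in $\Vol^{\sigma-1}(M)$ for every $\sigma>\sigma_*$.
\end{corollary}

\begin{proof}
The first statement follows from the first point of Theorem \ref{thm_lower}. The second follows from Theorem \ref{thm_upper} and Moser's theorem.
\end{proof}

\section{Conclusion}
In dimension $d\geq2$, the exact reachability and volume transport theorems of \cite{AT} persist for suitable structures of finite rank, but only at the price of raising the regularity of the targets from $s$ to the threshold $d(2s-1/2)$. Adding finitely many vector fields cannot lower this threshold, and a bracket-generating constraint on their directions does not raise it.

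Several questions remain. Both of our proofs lose an arbitrarily small power of the frequency, so they do not decide the case $\sigma=\sigma_*$. Both use $d\geq2$, and they say nothing about the circle. We also do not know the least rank for which the conclusion of Theorem \ref{thm_upper} holds.

\appendix
\section{Proof of Theorem \ref{thm_upper}}\label{appendix}
We store waves of frequencies $\lambda_n$ in a single vector field. Conjugation by small affine maps modulates the $n$-th wave by a prescribed trigonometric polynomial, and a commutator with the unmodulated wave brings this polynomial back to low frequency. An iteration over $n$ then reaches the target. There are seven steps.

\paragraph{Step 1: Reduction to a local model.}
We write $x=(y,z)\in\R^{d-1}\times\R$ and $\Omega=(-10,10)^d$. For a compactly supported function $F$ with $\partial_zF>-1$, we denote by $[F]$ the diffeomorphism $(y,z)\mapsto(y,z+F(y,z))$. Note that $[Z][F]=[F+Z\circ[F]]$.

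\begin{proposition}\label{prop_local}
There are $d+3$ vector fields parallel to $\partial_z$ and compactly supported in $\Omega$, one of class $\mathcal{C}^s$ and the others smooth, with the following property. Let $\sigma>\sigma_*$. If $F$ is supported in $[-1,1]^d$ and is small enough in $H^\sigma$, then $[F]$ is reachable with these vector fields.
\end{proposition}

Let us deduce the theorem. Let $\mathcal{G}$ be the group generated by the flows of $X_1,\dots,X_r$, and fix $x_0\in M$. By the orbit theorem \cite{Su}, there are vector fields $Y_j=(\gamma_j)_*X_{i_j}$, with $\gamma_j\in\mathcal{G}$ and $j=1,\dots,d$, that form a basis at $x_0$. Let $\Psi_j$ be a chart centered at $x_0$, with image $\Omega$, in which $Y_j$ is a constant multiple of $\partial_z$. The pull-backs by $\Psi_j\circ\gamma_j$ of the fields of Proposition \ref{prop_local} are of the form $aX_{i_j}$, with $a\in\mathcal{C}^s(M)$. We define $\mathcal{H}_e$ as the span of these $d(d+3)$ fields and of $X_1,\dots,X_r$. Then $\mathcal{R}(e)$ contains $\mathcal{G}$, and thus it contains $\Psi_j^{-1}[F]\Psi_j$ for every $F$ as in the proposition.

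Let $O$ be an open neighborhood of $x_0$ whose closure lies in every $\Psi_j^{-1}((-1,1)^d)$ and on whose closure the $Y_j$'s are independent. Let $\varphi\in\D^\sigma(M)$ be close to $e$ and supported in $O$. By the inverse function theorem,
$$
\varphi(x)=e^{t_d(x)Y_d}\cdots e^{t_1(x)Y_1}(x),
$$
where the times $t_j(x)$ are smooth functions of $(x,\varphi(x))$ that vanish when $\varphi(x)=x$. They are therefore small in $H^\sigma$. Set $\psi_0=e$ and $\psi_j(x)=e^{t_j(x)Y_j}\cdots e^{t_1(x)Y_1}(x)$. These maps are close to $e$ in $\D^\sigma(M)$ and are supported in $O$. Since $\psi_j\psi_{j-1}^{-1}$ moves points along $Y_j$, it equals $\Psi_j^{-1}[F_j]\Psi_j$ with $F_j$ as in the proposition. Hence $\varphi=\psi_d\in\mathcal{R}(e)$.

By conjugation, the same holds with $\gamma(O)$ in place of $O$, for each $\gamma\in\mathcal{G}$. Finitely many of these sets cover $M$. Let $(b_i)$ be a subordinate partition of unity. Given $\varphi(x)=\exp_x\xi(x)$ close to $e$ in $\D^\sigma(M)$, we set $\varphi_i(x)=\exp_x((b_1+\dots+b_i)(x)\xi(x))$. Each $\varphi_{i-1}^{-1}\varphi_i$ is close to $e$ and is supported in $\mathrm{supp}\,b_i$, so $\varphi\in\mathcal{R}(e)$. A neighborhood of $e$ generates the connected group $\D^\sigma(M)$, and the theorem follows.

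The remaining steps prove Proposition \ref{prop_local}, and $\ell$ now refers to the local model.

\paragraph{Step 2: The vector fields and the parameters.}
We set $\rho_n=2-2^{-n}$ and $\Omega_n=[-\rho_n,\rho_n]^d$. For $n\geq10$, we set
$$
p_n=2^{-n^2},\qquad h_n=2^{n+4}p_n,\qquad\lambda_n=2^{n^3},
$$
$$
I_n=[h_n/2,2h_n],\qquad\mathcal{Z}_n=\{h_n+16jp_n\mid j=0,\dots,2^n-1\}.
$$
Then
\begin{equation}\label{geometry}
\begin{gathered}
I_{n+1}\subset(0,p_n/32],\qquad \mathcal{Z}_n+[-11p_n,11p_n]\subset I_n\subset(9p_n,1),\\
2h_n\leq\rho_n-\rho_{n-1}.
\end{gathered}
\end{equation}
In particular, $I_{n+1}$ lies strictly to the left of $I_n$. We choose the following cutoff functions:
\begin{itemize}
\item $\zeta\in\mathcal{C}_c^\infty(\Omega)$, equal to $1$ on $[-9,9]^d$;
\item $\chi\in\mathcal{C}_c^\infty(-1,1)$, with $\sum_{i\in\Z}\chi(z-i)^2=1$;
\item $\tilde\chi\in\mathcal{C}_c^\infty(-3,3)$, equal to $1$ on $[-2,2]$;
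\item $\kappa_n\in\mathcal{C}_c^\infty((-\rho_n,\rho_n)^{d-1})$, equal to $1$ on $[-\rho_{n-1},\rho_{n-1}]^{d-1}$, with $|\partial^\alpha\kappa_n|\leq C_\alpha2^{n|\alpha|}$.
\end{itemize}
Let $\chi_n(y,z)=\kappa_n(y)\sum_{c\in\mathcal{Z}_n}\chi((z-c)/p_n)$, and let
$$
V_n=n^{-2}\lambda_n^{-s}\chi_n\cos(\lambda_nz)\,\partial_z,\qquad
U_n=\lambda_n^{-1/2}\kappa_{n+1}(y)\sum_{c\in\mathcal{Z}_n}\tilde\chi\Big(\frac{z-c}{p_n}+8\Big)\partial_z .
$$
The series $V=\sum_{n\geq10}V_n$ converges in $\mathcal{C}^s$, and $U=\sum_{n\geq10}U_n$ converges in $\mathcal{C}^\infty$. The $d+3$ vector fields are
$$
V,\quad U,\quad\zeta\partial_z,\quad\zeta x_1\partial_z,\ \dots,\ \zeta x_d\partial_z .
$$
We write $T_t=e^{t\zeta\partial_z}$. For $|t|\leq3$, it is a translation on $[-6,6]^d$. The conjugate $g^{-1}Eg$ depends only on $E$ and on the restriction of $g^{-1}$ to the support of $E$, so the cutoff $\zeta$ has no effect on the conjugates below.

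Now fix $\sigma>\sigma_*$. We choose $\tau\in(\sigma_*,\sigma)$ and an integer $k>\sigma$. Since $\tau-d/2>d(2s-1)$, we can choose $\eps>0$ such that
$$
\tau-d/2-\eps>(d+2\eps)(2s-1).
$$
Let $N_n=\lambda_n^{1/(d+2\eps)}$. From now on, $n$ is large and the constants do not depend on $n$. In Steps 3 to 6, we write $p,\lambda,N$ for $p_n,\lambda_n,N_n$, and we set
$$
a=N^{d/2+\eps-\tau},\qquad\beta=\sqrt{\lambda a},\qquad\eta=\frac{N}{\lambda p}.
$$
We have $1/p=N^{o(1)}$ and, for some $\delta>0$,
\begin{equation}\label{parameters}
\beta\lambda^{s-1}+\frac{N^d}{\lambda}\leq\lambda^{-\delta},\qquad a\leq\beta\leq\frac1\lambda\leq\eta\leq1,\qquad a\eta\leq\frac{N^{-\tau-\eps}}{p}.
\end{equation}
The bound on $\beta\lambda^{s-1}$ is where $\tau>\sigma_*$ is needed. The last bound uses $d\geq2$.

Steps 3 to 5 prove the following lemma.

\begin{lemma}\label{lem_window}
Let $f=\sum_{\xi\in\Z^d\cap[-N,N]^d}\hat f_\xi e^{i\xi\cdot x}$ be real-valued, with $\sum_\xi|\hat f_\xi|\leq a$. There is a smooth function $Z$, supported in $[-\rho_n,\rho_n]^{d-1}\times I_n$, such that $\ell([Z])\leq Cp$ and
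$$
|\partial^\alpha(Z-\chi_n^2f)|\leq Ca\eta\,(N/p)^{|\alpha|},\qquad|\alpha|\leq k+1.
$$
\end{lemma}

We set $q=k+4$ and $b=f/(2q^{k+1}a)$, so that $\sum_\xi|\hat b_\xi|\leq1$.

\paragraph{Step 3: Oscillating profiles.}
A \emph{profile} is a smooth compactly supported function $P(x,\theta)$ on $\R^d\times\R/2\pi\Z$. We write $P=\OO(\gamma)$ if
$$
|\partial_x^\alpha\partial_\theta^jP|\leq C_{\alpha,j}N^{|\alpha|}\gamma\quad\text{for all }\alpha\text{ and }j.
$$
In the variables $(Nx,\theta)$, this is an ordinary bound in every $\mathcal{C}^j$ norm, and the constant vector field $D=\partial_\theta+\lambda^{-1}\partial_z$ is bounded. In particular, $\chi_n=\OO(1)$.

Let $\Gamma_P=\mathrm{id}+PD$. The field $D$ is tangent to the graph $\{\theta=\lambda z\}$, where it reads $\lambda^{-1}\partial_z$. Hence $\Gamma_P$ preserves this graph, and induces on it the map $[Z]$ with $Z(x)=\lambda^{-1}P(x,\lambda z)$. We say that $P$ is a profile of $[Z]$. We will use two rules of computation.

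\smallskip
\emph{Flows.} Let $v(t)$, $t\in[0,1]$, be a piecewise constant family of profiles, with $v(t)=\OO(\beta)$ uniformly. In the variables $(Nx,\theta)$, the flow of $v(t)D$ has bounded derivatives of every order. Its time-one map is $\Gamma_P$, where, by the Volterra expansion,
$$
P=\sum_{j=1}^{q-1}\int_{t_1<\dots<t_j}(v(t_1)D)\cdots(v(t_{j-1})D)\,v(t_j)\,\d t_1\cdots\d t_j+\OO(\beta^q).
$$
In particular,
\begin{equation}\label{firstorder}
P=\int_0^1v(t)\,\d t+\OO(\beta^2).
\end{equation}
We call $P$ \emph{admissible} if, in addition, every $v(t)$ is a trigonometric polynomial of degree at most $1$ in $\theta$. The expansion then shows that
\begin{equation}\label{harmonics}
P=(\text{trigonometric polynomial of degree}<q\text{ in }\theta)+\OO(\beta^q).
\end{equation}
Admissibility is preserved by translating $P$, by inverting $\Gamma_P$, and by composing a bounded number of such maps.

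\smallskip
\emph{Products.} We have $\Gamma_P\Gamma_Q=\Gamma_{P\star Q}$, with
\begin{equation}\label{star}
P\star Q=P+Q+Q\int_0^1(DP)\circ\Gamma_{tQ}\,\d t .
\end{equation}
Let $P_l$ and $P_l'$, $l=1,\dots,q$, be $\OO(\gamma)$ with $\gamma\leq1$, and assume that $P_l-P_l'=\OO(\gamma')$. Then \eqref{star} gives
\begin{equation}\label{lipschitz}
P_1\star\dots\star P_q-P_1'\star\dots\star P_q'=\sum_{l=1}^q(P_l-P_l')+\OO(\gamma\gamma').
\end{equation}

\paragraph{Step 4: Modulation and demodulation.}
We first locate the supports. Let
$$
S=\mathcal{Z}_n+[-3p/2,3p/2],\qquad S'=[-p,p]\cup\bigcup_{10\leq j<n}\big(\mathcal{Z}_j+[-2p_j,2p_j]\big).
$$
By \eqref{geometry}, these sets are disjoint. They contain the $p/2$-neighborhoods of the projections on the $z$-axis of the supports of $V_n$ and of $V-V_n$, respectively.

\smallskip
\emph{The modulated wave.} For $\xi\in\Z^d\cap[-N,N]^d$, let $\phi_\xi\in[0,2\pi)$ satisfy $|\hat b_\xi|e^{i\phi_\xi}=-i\hat b_\xi$, and set
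$$
L_\xi(x)=\Big(y,z+\frac{\xi\cdot x+\phi_\xi}{\lambda}\Big),\qquad
t_\xi=|\hat b_\xi|\,\beta n^2\lambda^{s-1}\Big(1+\frac{\xi_d}{\lambda}\Big).
$$
We order the frequencies along a path that runs through the lattice cube by unit steps. The polygonal line that starts at $(0,0)$ and visits the points $(\xi,\phi_\xi)$ in this order has length $O(N^d)$. It defines a curve of affine maps through the $L_\xi$'s, whose logarithmic velocity is a combination of $\partial_z$ and of the $x_i\partial_z$'s. Multiplying this velocity by $\zeta$, we obtain a horizontal curve of length $O(N^d/\lambda)$. The two curves, and their inverses, coincide on $[-6,6]^d$. By Lemma \ref{lem_basic} and \eqref{parameters}, the ordered product
$$
A=\prod_\xi L_\xi^{-1}e^{t_\xi V}L_\xi
$$
satisfies $\ell(A)\leq C(N^d/\lambda+n^2\beta\lambda^{s-1})\leq p$.

The maps $L_\xi^{-1}$ move the points of $[-3,3]^d$ by $O(N/\lambda)$, which is less than $p/2$. Hence $A=A'A''$, where $A'$ and $A''$ are the same products formed with $V_n$ and with $V-V_n$. They are supported in $\{z\in S\}$ and in $\{z\in S'\}$, respectively. The factor $L_\xi^{-1}e^{t_\xi V_n}L_\xi$ is induced by the flow, during the time $|\hat b_\xi|$, of
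$$
\beta\,(\chi_n\circ L_\xi)\cos(\theta+\xi\cdot x+\phi_\xi)\,D .
$$
We have $\chi_n\circ L_\xi=\chi_n+\OO(\eta)$. Since $b$ is real, $\sum_\xi|\hat b_\xi|\cos(\theta+\xi\cdot x+\phi_\xi)=b\sin\theta$. The times $|\hat b_\xi|$ add up to at most $1$, so \eqref{firstorder} shows that $A'$ has an admissible profile
\begin{equation}\label{profileA}
P=\beta\chi_nb\sin\theta+\OO(\beta\eta).
\end{equation}

\smallskip
\emph{The isolated wave.} Let $H=T_{8p}\,e^{\pi\lambda^{-1/2}U}\,T_{-8p}$. On the support of $V_n$, the map $H^{-1}$ coincides with $T_{-\pi/\lambda}$. The projection of the support of $H$ on the $z$-axis is contained in
$$
[8p,9p]\cup\big(\mathcal{Z}_n+[-3p,3p]\big)\cup\bigcup_{10\leq j<n}\big(\mathcal{Z}_j+[-11p_j,-4p_j]\big).
$$
This set does not meet $S'$, by \eqref{geometry} and because $[-11,-4]$ and $[-2,2]$ are disjoint modulo $16$. Hence the flow of $V-V_n$ commutes with $H$, as well as with the flow of $V_n$. Taking $t=\beta n^2\lambda^{s-1}$, we get
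$$
B:=H^{-1}e^{-tV}He^{tV}=\big(T_{-\pi/\lambda}\,e^{-tV_n}\,T_{\pi/\lambda}\big)\,e^{tV_n}.
$$
The first expression shows that $\ell(B)\leq Cp$. The second shows that $B$ is supported in $\{z\in S\}$ and, since $\cos(\theta+\pi)=-\cos\theta$, that it has an admissible profile
\begin{equation}\label{profileB}
Q=2\beta\chi_n\cos\theta+\OO(\beta\eta).
\end{equation}

\smallskip
\emph{The commutator.} Since $A''$ commutes with $A'$ and $B$, we have
$$
G_0:=A^{-1}B^{-1}AB=A'^{-1}B^{-1}A'B .
$$
Thus $\ell(G_0)\leq Cp$, and $G_0$ is smooth and supported in $[-\rho_n,\rho_n]^{d-1}\times S$. It has an admissible profile $P_0$, which satisfies $(Q\star P)\star P_0=P\star Q$. By \eqref{firstorder}, $P_0=\OO(\beta^2)$. Then \eqref{star} gives $P_0=Q\,DP-P\,DQ+\OO(\beta^3)$. The operator $\lambda^{-1}\partial_z$ gains a factor $N/\lambda\leq\eta$, so \eqref{profileA} and \eqref{profileB} yield
\begin{equation}\label{demodulated}
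P_0=2\beta^2\chi_n^2b\,(\cos^2\theta+\sin^2\theta)+\OO(\beta^2\eta)=2\beta^2\chi_n^2b+\OO(\beta^2\eta).
\end{equation}

\paragraph{Step 5: Removing the remaining oscillations.}
The error in \eqref{demodulated} still oscillates at frequency $\lambda$, so its derivatives are too large. We average it inside the group. Let
$$
(\Theta_lP)(y,z,\theta)=P\Big(y,z+\frac{2\pi l}{q\lambda},\theta+\frac{2\pi l}{q}\Big).
$$
This operation corresponds to conjugation by $T_{2\pi l/(q\lambda)}$. For $i=0,\dots,k$, we define
$$
P_{i+1}=\Theta_1P_i\star\dots\star\Theta_qP_i .
$$
Since $k$ and $q$ are fixed, each $P_i$ is admissible. It is a profile of a diffeomorphism $G_i$ that is supported in $[-\rho_n,\rho_n]^{d-1}\times I_n$ and satisfies $\ell(G_i)\leq Cp$. Let $\bar P_i$ be the mean of $P_i$ in $\theta$, and let $\tilde P_i=P_i-\bar P_i$. We claim that
\begin{equation}\label{filter}
P_i=2q^i\beta^2\chi_n^2b+\OO(\beta^2\eta),\qquad\tilde P_i=\OO(\beta^2\eta^{i+1}),\qquad i=0,\dots,k+1.
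\end{equation}

For $i=0$, this is \eqref{demodulated}. Assume that it holds for some $i\leq k$. A translation by $O(1/\lambda)$ in $z$ changes a profile $\OO(\gamma)$ by $\OO(\gamma\eta)$. The first estimate for $i+1$ then follows from \eqref{lipschitz} with $P_l'=0$.

For the second one, note that $P'=\Theta_1\bar P_i\star\dots\star\Theta_q\bar P_i$ does not depend on $\theta$. Applying \eqref{lipschitz} with $\gamma=\beta^2\leq\eta$ and $\gamma'=\beta^2\eta^{i+1}$, we obtain
$$
P_{i+1}-P'=\sum_{l=1}^q\tilde P_i\Big(x,\theta+\frac{2\pi l}{q}\Big)+\OO(\beta^2\eta^{i+2}).
$$
The sum is linear in $P_i$, and it vanishes when $P_i$ is a trigonometric polynomial of degree less than $q$ in $\theta$. By \eqref{harmonics}, it is $\OO(\beta^q)$, and $\beta^q\leq\beta^2\eta^{k+2}$. Subtracting the mean in $\theta$ proves \eqref{filter}.

We take $[Z]=G_{k+1}$. By \eqref{filter} and the definitions of $b$ and $\beta$, we have $\lambda^{-1}\bar P_{k+1}=\chi_n^2f+\OO(a\eta)$. Moreover, for $|\alpha|\leq k+1$,
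$$
\big|\partial^\alpha\big(\lambda^{-1}\tilde P_{k+1}(x,\lambda z)\big)\big|\leq Ca\eta^{k+2}\lambda^{|\alpha|}\leq Ca\eta\,(\eta\lambda)^{|\alpha|}.
$$
Since $\eta\lambda=N/p$, Lemma \ref{lem_window} is proved.

\paragraph{Step 6: Covering the cube.}

\begin{lemma}\label{lem_level}
Let $R$ be a smooth function supported in $\Omega_{n-1}$, with $\|R\|_{L^2}\leq N^{\eps/2-\tau}$. There is a smooth function $Z$, supported in $\Omega_n$, such that
\begin{equation}\label{levelerror}
\|Z-R\|_{H^j}\leq CN^{j-k}\|R\|_{H^k}+N^{j-\tau-\eps/2},\qquad j=0,\dots,k,
\end{equation}
and such that
$$
[Z]=\prod_{t\in\mathcal{T}_n}T_tG_{n,t}T_{-t},\qquad\sum_{t\in\mathcal{T}_n}\ell(G_{n,t})\leq C2^{-n}.
$$
Here $\mathcal{T}_n$ is a finite subset of $[-3,3]$, the factors are applied in order of increasing $t$, and each $G_{n,t}$ is supported in $[-2,2]^{d-1}\times I_n$.
\end{lemma}

\begin{proof}
Let $f$ be the Fourier sum of $R$ on $\Pi=(-\pi,\pi)^d$, with frequencies in $[-N,N]^d$. Then $\sum_\xi|\hat f_\xi|\leq CN^{d/2}\|R\|_{L^2}\leq a$, and $\|f-R\|_{H^j(\Pi)}\leq CN^{j-k}\|R\|_{H^k}$ for $j\leq k$.

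As $t$ runs over the numbers $ip+jh_n$, with $i\in\{0,\dots,15\}$ and $j\in\Z$, the sets $t+\mathcal{Z}_n$ form a partition of $p\Z$. Let $\mathcal{T}_n$ be the set of those $t$ for which $t+I_n$ meets $[-\rho_{n-1},\rho_{n-1}]$. It has at most $C/h_n\leq1/p$ elements, and for each of them $t+I_n\subset[-\rho_n,\rho_n]$, by \eqref{geometry}. The function
$$
\Sigma(y,z)=\sum_{t\in\mathcal{T}_n}\chi_n(y,z-t)^2
$$
equals $1$ on $\Omega_{n-1}$, is supported in $\Omega_n$, and satisfies $|\partial^\alpha\Sigma|\leq C_\alpha N^{|\alpha|}$. Hence
\begin{equation}\label{tail}
\|\Sigma f-R\|_{H^j}=\|\Sigma(f-R)\|_{H^j}\leq CN^{j-k}\|R\|_{H^k}.
\end{equation}

Let $G_{n,t}$ be the diffeomorphism given by Lemma \ref{lem_window} for the polynomial $f(y,z+t)$. The sum of the $\ell(G_{n,t})$ is at most $Cp/h_n\leq C2^{-n}$. Write $T_tG_{n,t}T_{-t}=[Z_t]$, and let $[Z]$ be the ordered product of these maps. By Lemma \ref{lem_window},
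$$
\Big|\partial^\alpha\Big(\sum_tZ_t-\Sigma f\Big)\Big|\leq Ca\eta p^{-1}(N/p)^{|\alpha|},\qquad|\alpha|\leq k+1 .
$$
In the variables $Nx/p$, the $\mathcal{C}^{k+1}$ norms of the displacements of the maps $[Z_t]$ add up to at most $\gamma=CaN/p^2=o(1)$. The displacement of their product therefore differs from the sum of their displacements by $O(\gamma^2)$ in $\mathcal{C}^k$. Returning to the variable $x$ and using $a\leq1/\lambda$, we get
$$
|\partial^\alpha(Z-\Sigma f)|\leq Ca\eta p^{-2}(N/p)^{|\alpha|},\qquad|\alpha|\leq k .
$$
By \eqref{parameters}, this is at most $N^{|\alpha|-\tau-\eps+o(1)}$. With \eqref{tail}, this proves \eqref{levelerror}.
\end{proof}

\paragraph{Step 7: Iteration and bound on the length.}
We use the classical composition estimates, which follow from the chain rule and the Gagliardo-Nirenberg inequalities as in \cite{Moser66}. If $E$ and $G$ are smooth, supported in $[-2,2]^d$, and $\|G\|_{\mathcal{C}^1}\leq1/2$, then
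\begin{equation}\label{tame}
\begin{gathered}
\|E\circ[G]^{\pm1}\|_{L^2}\leq C\|E\|_{L^2},\\
\|E\circ[G]^{\pm1}\|_{H^k}\leq C\big(\|E\|_{H^k}+\|E\|_{\mathcal{C}^1}\|G\|_{H^k}\big).
\end{gathered}
\end{equation}

Let $F$ be supported in $[-1,1]^d$. Let $\tilde F_n$ be its Fourier sum of order $N_n$, multiplied by a fixed cutoff function that equals $1$ on $[-1,1]^d$ and is supported in $\Omega_1$. If $\|F\|_{H^\sigma}$ is small enough, then for every $n$,
$$
\|\tilde F_n-F\|_{L^2}\leq N_n^{-\sigma},\qquad\|\tilde F_n\|_{H^k}\leq N_n^{k-\sigma},\qquad\|\tilde F_n\|_{\mathcal{C}^1}\leq1/4 .
$$
Let $n_0$ be a large integer, independent of $F$. We construct smooth functions $F_n$, $n\geq n_0$, supported in $\Omega_n$, such that
\begin{equation}\label{induction}
\|F_n-F\|_{L^2}\leq N_n^{-\tau},\qquad\|F_n\|_{H^k}\leq N_n^{k-\tau},\qquad\|F_n\|_{\mathcal{C}^1}\leq1/2 .
\end{equation}
We require $\|F\|_{L^2}\leq N_{n_0}^{-\tau}$, so that we can take $F_{n_0}=0$.

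Assume that $F_{n-1}$ has been constructed. The function
$$
R=(\tilde F_n-F_{n-1})\circ[F_{n-1}]^{-1}
$$
is supported in $\Omega_{n-1}$. We have $N_n/N_{n-1}\to+\infty$ and $N_n=N_{n-1}^{1+o(1)}$. Hence, by \eqref{tame},
$$
\|R\|_{L^2}\leq CN_{n-1}^{-\tau}\leq N_n^{\eps/2-\tau},\qquad
\|R\|_{H^k}\leq C\big(N_n^{k-\sigma}+N_{n-1}^{k-\tau}\big)=o(N_n^{k-\tau}),
$$
uniformly in $F$ and $n_0$. Let $Z$ be given by Lemma \ref{lem_level}, and let $E=Z-R$. Then $\|E\|_{H^j}=o(N_n^{j-\tau})$ for $j=0,\dots,k$. In particular, $\|E\|_{\mathcal{C}^1}\leq C\|E\|_{H^s}=o(1)$, because $s<\tau$. We define $[F_n]=[Z][F_{n-1}]$, that is,
$$
F_n=F_{n-1}+Z\circ[F_{n-1}]=\tilde F_n+E\circ[F_{n-1}].
$$
By \eqref{tame}, the bounds \eqref{induction} hold for $F_n$ if $n_0$ is large enough.

It remains to bound $\ell([F_n])$ independently of $n$. The diffeomorphism $[F_n]$ is the product of the maps $T_tG_{j,t}T_{-t}$, with $n_0<j\leq n$ and $t\in\mathcal{T}_j$, applied in the lexicographic order of $(j,t)$. In this order, each value of $j$ would require its own translation across the cube. However, if $j<j'$ and $t>t'$, then $t'+I_{j'}$ lies strictly to the left of $t+I_j$, so the factors indexed by $(j,t)$ and $(j',t')$ commute. These are the only pairs that must be exchanged in order to sort all the factors by increasing $t$. The sorted product is therefore still $[F_n]$.

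We apply the second point of Lemma \ref{lem_basic} to the curve of translations that goes from $e$ to $T_3$ and then to $T_{-3}$. It gives
$$
\ell([F_n])\leq C+\sum_{j>n_0}\sum_{t\in\mathcal{T}_j}\ell(G_{j,t})\leq C+C\sum_{j>n_0}2^{-j}.
$$
By \eqref{induction}, $F_n$ converges to $F$ in $L^2$ and is bounded in $\mathcal{C}^1$, so it converges uniformly. The first point of Lemma \ref{lem_basic} shows that $[F]$ is reachable. This proves Proposition \ref{prop_local}, and with it Theorem \ref{thm_upper}. \qed

\end{document}
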